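# The Influence of Eulerian Deficiency on the Complexity of Uninformed Search: Tight Bounds in the Number of States

Claude

*Autonomous unpublished manuscript*

**Keywords:** domain properties (deficiency, multiplicity); uninformed search algorithms (last-exit search, token search); exploration of unknown directed graphs.

## Abstract

An uninformed agent learns where an action leads only by executing it. Consider deterministic state spaces with $n$ states, at most $n^2$ actions, and no self-loops, in which a goal can be reached from every state. In the worst case, the best agent needs $\Theta(n^3)$ action executions to reach a goal, but only $\Theta(n^2)$ if the state space is Eulerian. This report determines what happens in between. Suppose that adding $k$ actions makes the state space Eulerian and that at most $\mu$ actions lead from any one state to any other. Then the worst-case complexity for deterministic agents is

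$$\Theta\big(n^2+\min\{\,k\,n^{3/2},\ n^2\sqrt{\mu k},\ n^3\,\}\big).$$

The best earlier upper bound in these terms was $O(n^2+\min\{kn^2,n^3\})$. Our bound $kn^{3/2}$ is attained by an algorithm that plans on a learned map. The other two are attained by a real-time search algorithm with minimal lookahead that stores $O(\log n)$ bits per action. Randomization can save more than a constant factor only if $\sqrt n<k<\sqrt n\log n$, and it never saves more than a factor of $O(\sqrt{\log n})$.

## 1 Introduction

[Koenig and Simmons, 1996] asked how much of the cost of real-time search is due to the algorithm and how much is inherent in the domain. They measured cost in the number $n$ of states, allowing up to $n^2$ actions, and settled two extreme cases. In general, the best uninformed algorithms with minimal lookahead need $\Theta(n^3)$ action executions, and min-LRTA\* is one of them. In Eulerian state spaces, the algorithm BETA needs only $\Theta(n^2)$, while min-LRTA\* still needs $\Theta(n^3)$.

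Being Eulerian is a fragile property, since one additional action destroys it. The standard measure of the distance from it is the *deficiency* $k$, the smallest number of actions that must be added to make a state space Eulerian [Kutten, 1988; Deng and Papadimitriou, 1999]. Deficiency has been studied for the closely related task of executing all $e$ actions of an unknown strongly connected state space:

- [Deng and Papadimitriou, 1999] gave an algorithm that needs $k^{O(k)}e$ action executions, and reported a lower bound of $\Omega(k^2e)$ due to Koutsoupias.
- [Albers and Henzinger, 2000] improved the upper bound to $k^{O(\log k)}e$.
- [Fleischer and Trippen, 2005] came within a factor of $O(k^8)$ of the shortest tour. [Baligács, 2026] lists this as the best known ratio.
- [Kwek, 1997] showed that a depth-first strategy needs at most $\min\{en,\ e+kn^2\}$ action executions.

When there can be $n^2$ actions, Kwek's bound is the best of these. It guarantees Eulerian performance only for bounded $k$, and it is no better than the general bound once $k$ reaches $n$.

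We determine the correct order for every $k$. It depends on a second domain property, the *multiplicity* $\mu$, which is the largest number of parallel actions. Search remains as easy as in Eulerian state spaces up to $k=\sqrt n$. It becomes as hard as in general state spaces only at deficiencies of order $n^{3/2}$ if parallel actions are unrestricted, and of order $n^2$ if there are none. At $k=\sqrt n$, for example, the upper bound drops from $O(n^{5/2})$ to $O(n^2)$, and at $k=n$ it drops from $O(n^3)$ to $O(n^{5/2})$.

Section 4 presents two algorithms and a lower bound for deterministic agents. Section 5 gives a lower bound for randomized agents, and Section 6 combines the results. The appendix contains the analysis of the second algorithm.

## 2 Notation

A state space is a finite directed graph with $n$ states, $e$ actions, a start state, and one or more goal states. Parallel actions are allowed. Throughout, we assume that no action leads from a state to itself and that a goal state can be reached from every state.

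Let $in(s)$ and $out(s)$ be the numbers of actions that enter and leave $s$. The deficiency equals

$$k=\sum_s \max\{0,\ in(s)-out(s)\}=\sum_s \max\{0,\ out(s)-in(s)\}.$$

We call $\max\{0,\ out(s)-in(s)\}$ the *surplus* of $s$. The multiplicity $\mu$ is the largest number of actions that share both their source and their successor.

For $k\ge 0$ and $\mu\ge1$, the class $\mathcal S(n,k,\mu)$ consists of the state spaces with at most $n$ states, at most $n^2$ actions, deficiency at most $k$, and multiplicity at most $\mu$. Logarithms have base two. All constants hidden in asymptotic notation are absolute.

An action is *tried* once it has been executed. A visited state is *open* if it has an untried action, and *closed* otherwise. The *map* is the graph of visited states and tried actions.

## 3 Agents and Their Performance Measure

An agent sees the name of its current state, whether that state is a goal, and which actions are available there. It learns the successor of an action by executing it. Its cost is the number of action executions until it first enters a goal state.

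Our lower bounds hold for all such agents, whatever their memory and computation. Real-time search algorithms are a special case. In the *skeleton* of [Koenig and Simmons, 1996], an algorithm keeps one value per action and one memory variable, all initially zero. It selects an action using the memory and the values in its current state. It then rewrites the memory and the value of that action, using these two and the values in the successor state.

Both of our algorithms rely on the following structure of the map. The *root* of a strongly connected component is the state in it that was visited first.

**Lemma 1** *Until a goal state is reached, the strongly connected components of the map can be ordered $K_1,\dots,K_p$ so that:*

*(a) The agent has visited them in this order and is now in $K_p$.*

*(b) For each $i>1$, exactly one tried action leads from $K_{i-1}$ to $K_i$, and it enters the root of $K_i$. No other tried action connects different components.*

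*(c) $K_p$ contains an open state.*

*Moreover, fewer than $n$ action executions merge components.*

> **Proof:** The map is traced by a single walk, and a walk cannot return to a component that it has left. This gives (a) and (b). If all states of $K_p$ were closed, then no action of the state space would leave $K_p$, and no goal could be reached from it. Finally, the number of components grows only when a new state is visited, and then by one. ■

Thus, the map always contains a path from every visited state to the current state.

## 4 Worst-Case Results

Neither algorithm in this section needs to know $n$, $k$, or $\mu$, and their bounds do not require $e\le n^2$. Both can also be run in a strongly connected state space without goals, stopping when no open state is left. The same proofs then bound the cost of trying all actions, which is the task of the earlier work.

### 4.1 A Real-Time Search Algorithm

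Our first algorithm executes untried actions until it enters a closed state. It then returns to the state that it has just left. Every state $s$ has a number, assigned in the order of first visits, and two pointers:

- $last(s)$ is the action by which the agent most recently left $s$, disregarding moves made inside the procedure MERGE.
- $home(s)$, if defined, is an action that leads toward the root of the component of $s$.

The variable $\mathit{root}$ initially holds the number of the start state. The algorithm stops as soon as it enters a goal state.

**Last-Exit Search**

1. Execute an untried action. Let $y$ be its source and $z$ its successor.
2. If $z$ is new, then number it, mark the action as *active*, and set $\mathit{root}$ to the number of $z$.
3. If the number of $z$ is smaller than $\mathit{root}$, then call MERGE.
4. If $z$ is closed, then call RETURN if $y$ is open, and SEEK if $y$ is closed.
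5. Go to 1.

| Procedure | Behavior |
|---|---|
| RETURN | Follow $last$ actions to $y$. |
| MERGE | Follow $home$ actions to a state $r$ that has none, and set $\mathit{root}$ to its number. Then follow $last$ actions until $y$ has been left. Beginning with the first state after $r$ that has no $home$ action, set $home(s):=last(s)$ for every state $s$ that is left. |
| SEEK | Follow $home$ actions to a state that has none. Then execute active actions until the current state is open. If one of them enters a closed state without active actions, then deactivate it and restart SEEK. |

Trees directed toward and away from a root are a familiar device for traversing one-way networks [Afek and Gafni, 1994], and the algorithm is related to the depth-first strategy of [Kwek, 1997]. The improvement comes from line 4, where each call of RETURN undoes a single action.

The algorithm fits the skeleton with values of $O(\log(n+e))$ bits. The value of an action holds its active mark, the time of its first execution (which serves as its name), and the time of its latest execution. It also holds a copy of the number and pointers of its source, and the most recent copy is the valid one. The memory holds a clock, a state counter, and the variables of the procedures. Each update step sees the values in the successor state, so it can load what the next step needs into the memory. This encoding is the only place where our algorithms use the absence of self-loops.

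**Lemma 2** *Immediately after line 1, the $last$ actions lead from every previously visited state to $y$ along a simple path.*

> **Proof:** Assume inductively that all earlier calls of MERGE ended where they began. Deleting their moves from the agent's history then leaves a walk. In this walk, the time of the latest departure increases strictly along $last$ actions until we arrive at the state that was left most recently, which is $y$. Since $last(y)$ leads to $z$, a call of MERGE in the current iteration also ends where it begins. ■

**Lemma 3** *Whenever line 1 is reached, the current state is open and $\mathit{root}$ is the number of the root of $K_p$. In every component, the $home$ actions then form a spanning tree directed toward the root, which has no $home$ action. All calls of MERGE and SEEK together execute at most $6n^2$ actions.*

> **Proof:** We use induction over the iterations. A new state forms a component by itself, and line 2 handles this case.
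>
> By Lemma 1, line 3 calls MERGE exactly when $z$ belongs to some $K_i$ with $i<p$. The new action then merges $K_i,\dots,K_p$. The state $r$ is the root of $K_i$, and hence of the merged component. By Lemmas 1(b) and 2, the path from $r$ to $y$ passes through the roots of $K_{i+1},\dots,K_p$, and pointers are changed from the root of $K_{i+1}$ onward. Afterwards, the $home$ actions lead from any state of $K_{i+1},\dots,K_p$ to this path, along it to $y$ and $z$, and from there to $r$. There are fewer than $n$ calls of MERGE, and each executes at most $2n$ actions.
>
> The actions marked in line 2 form a tree in which the descendants of the root of $K_p$ are exactly the states of $K_p$. An action is deactivated only when all states below it in this tree are closed. By Lemma 1(c), the root of $K_p$ is therefore open or has an active action. Hence each pass of SEEK either ends in an open state or deactivates an action. SEEK is called only when $y$ has just been closed, so it is called at most $n$ times. It is restarted fewer than $n$ times in total, and each pass executes at most $2n$ actions. ■

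**Theorem 1** *Last-exit search reaches a goal state after at most*

$$e+6n^2+n\cdot\min\big\{\,e,\ (k+1)\,n,\ 2n\sqrt{\mu(k+1)}\,\big\}$$

*action executions. In particular, its cost is $O(e+n^2+n^2\sqrt{\mu k})$.*

> **Proof:** Line 1 executes at most $e$ actions. Each call of RETURN executes fewer than $n$ actions and is triggered by a different action. By Lemma 3, it remains to prove the other two bounds on the number of these calls.
>
> Rank the states from 1 to $n$ in the order in which they are closed, with the states that are never closed coming last. Regard each call of RETURN or SEEK as a single *jump*. A jump leads from a closed state to an open one, so it increases the rank. We call the increase its *span*.
>
> Let $F$ consist of the first $c$ states, and suppose that all of them are eventually closed. The jumps and the executions in line 1 form a walk, which leaves $F$ at most once more often than it enters $F$. No jump enters $F$, and every action that leaves $F$ is executed once in line 1. The number of jumps that leave $F$ is therefore at most
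>
> $$1+\#\{\text{actions entering }F\}-\#\{\text{actions leaving }F\}\le k+1 .$$
>
> Jumps start in closed states, so this bound also holds for every larger $c$. Summing over $c$ shows that the spans add up to at most $(k+1)n$. In particular, there are at most $(k+1)n$ jumps.
>
> A call of RETURN jumps from $z$ to $y$ because of an action from $y$ to $z$. For any $\theta>0$, at most $\mu n\theta$ calls can therefore have span at most $\theta$. At most $(k+1)n/\theta$ calls have a larger span. We choose $\theta=\sqrt{(k+1)/\mu}$. ■

The split into short and long spans is the argument used to bound the total length of edge-disjoint paths in simple graphs [Galil and Yu, 1995].

### 4.2 A Search Algorithm That Plans

For $k<\mu n$, one can do better by choosing more carefully where to continue. Our second algorithm places *tokens* on states at which it may later get stuck. Tokens were used for this purpose by [Albers and Henzinger, 2000].

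Let $\nu$ be the number of states visited so far, and let $\mathit{Open}(x)$ be the set of open states that can be reached from $x$ in the map. A tried action has *weight* one if its source is closed, and zero if its source is open. Let $\delta(x,v)$ be the smallest weight of a path from $x$ to $v$ in the map, or $\nu$ if there is no such path. Then $0\le\delta\le\nu$, and $\delta$ satisfies the triangle inequality. If the tokens lie on the states $x_1,x_2,\dots$, we define

$$\Psi(v)=\sum_j\delta(x_j,v).$$

**Token Search**

1. Let $u$ be the current state. Execute untried actions until a goal state is entered (then stop) or the current state $t$ is closed.
2. If $t\ne u$, then move one token from $t$ to $u$. If $t$ has none, create a new token on $u$ instead.
3. Choose a state $u'\in \mathit{Open}(t)$ as follows.
   - (a) If $|\mathit{Open}(t)|>\sqrt\nu$, then choose one with the fewest tokens.
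   - (b) Otherwise, choose one that maximizes $\Psi(u')-\delta(u,u')$.
4. Move to $u'$ along a simple path of smallest weight in the map, and go to 1.

Tokens exist only in the agent's memory, so line 2 executes no action. All computations take polynomial time.

The value $\Psi(v)$ estimates how much travel it would cost to return to $v$ from all places where the agent may get stuck. Line 3(b) works where this estimate is large, unless that place is too far away. It has the form of the selection rule of LRTA\* [Korf, 1990] with values $-\Psi$. The zero weights ensure that moving a token backward along a walk of untried actions hardly increases $\Psi$. They also hide part of the true cost of travel, and line 3(a) keeps that part small.

**Theorem 2** *Token search reaches a goal state after at most $e+8n^2+21\,k\,n^{3/2}$ action executions.*

The proof is in the appendix.

### 4.3 Hard State Spaces

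Both of our lower bounds use a *corridor*, a long directed path that leads to the start state. As in the reset state spaces of [Koenig and Simmons, 1996], a wrong action forces the agent to start over. To keep the deficiency small, wrong actions do not lead directly to the corridor. They lead to useless states whose surplus they cancel.

Each construction has a parameter $b$, the number of such actions per state. For constant $b$, the constructions give the known orders $k^2e$ and $k^2e/\log k$ for deterministic and randomized agents in sparse graphs [Deng and Papadimitriou, 1999]. Here we need large $b$ and control over the multiplicity.

**Theorem 3** *Suppose that $24\sqrt n\le k\le n$. Every deterministic agent has cost $\Omega(kn^{3/2})$ in some state space of $\mathcal S(n,k,1)$.*

> **Proof:** Let $w=\lceil\sqrt n\rceil$, $b=\lfloor k/(24\sqrt n)\rfloor$, and $N=\lfloor n/4\rfloor$. Then $1\le b\le w-2$. There are $N$ *nodes*, $b+2$ *base states*, and a corridor of $\ell=n-N-b-2\ge n/2$ states. Each base state has one action, which leads to the beginning of the corridor.
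>
> *Construction.* We create the nodes while the agent runs. They form a binary tree whose top node is the start state. Each node has $b+2$ actions. The first $b$ that the agent tries become *falls*. Each of the other two creates a child when it is tried, unless it has been turned into a fall as described next.
>
> We maintain a position $r$ in the infinite binary tree, initially its top. The created nodes at or below $r$ are *live*. When there are $w$ live nodes, the node at $r$ becomes a *trunk* node, and $r$ moves to a child position whose subtree has the fewest created nodes. In the subtree of the other child, all untried actions are turned into falls. After that, the nodes of this subtree are declared *dead*.
>
> A fall from a node $y$ receives its successor at the moment it becomes a fall. If possible, we choose a dead node with positive surplus that is not yet a successor of $y$. Otherwise, we choose a base state that is not yet a successor of $y$.
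>
> The $N$th node created is the goal. At that point $r$ stops moving, and all remaining actions become falls. The multiplicity is one, and there are at most $N(b+2)+n\le n^2$ actions. Falls from a dead node lead to base states or to nodes that died earlier. Thus every state can reach the corridor, the start state, and the goal. (If the agent never creates $N$ nodes, we finish the construction on its behalf, and its cost is infinite.)
>
> *Cost.* At least $(N-1)/2$ nodes have a child. The agent executed the first $b$ falls of each of them while that node was live. After each of these executions, it must traverse the corridor before it reaches a live node again. Its cost is therefore at least $b\ell(N-1)/2=\Omega(kn^{3/2})$.
>
> *Deficiency.* Each move of $r$ kills at least $(w-1)/2$ nodes, so there are at most $2N/(w-1)\le w$ trunk nodes. The trunk nodes and the live nodes have a total surplus of at most $2w(b+2)$. The base states have a total surplus of at most $b+2$.
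>
> For the dead nodes, consider the last moment at which a fall was sent to a base state. At most $b+1$ dead nodes had a positive surplus then, for a total of at most $(b+1)^2$. A subtree of $s$ nodes that dies later adds a surplus of $s(b+1)$ and has $s(b+1)+1$ falls. Each of these falls cancels one unit of surplus of a dead node, unless it had already been assigned by that moment. The exceptions belong to nodes that were live at that moment, so there are at most $w(b+2)$ of them overall. The final surplus of the dead nodes is thus at most $(b+1)^2+w(b+2)$.
>
> In total, the deficiency is at most $(b+2)(b+2+3w)\le 12wb\le k$. ■

## 5 Average-Case Results

We now bound the expected cost of randomized agents. The result also supplies the remaining lower bounds for deterministic agents.

**Theorem 4** *Let*

$$B=\min\Big\{\frac{k}{\sqrt n},\ \sqrt{\mu k},\ n,\ \frac{k^2}{n\log n}\Big\}.$$

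*Every randomized agent has expected cost $\Omega(n^2\max\{1,B\})$ in some state space of $\mathcal S(n,k,\mu)$.*

> **Proof:** It suffices to give a random state space of the class in which every deterministic agent has this expected cost.
>
> If $B<64$, take the complete directed graph on $n-1$ states and insert the goal into the middle of a uniformly chosen action. This state space is Eulerian and has multiplicity one. On average, the agent tries at least half of the $(n-1)(n-2)$ candidates.
>
> Otherwise, let $b=\lfloor B/32\rfloor\ge2$. Let $w=2^h$ be the largest power of two with $w\le\min\{k/(4b),\ n/16\}$, and let $L=\lfloor n/(8w)\rfloor$. Then $w\ge4$ and $L\ge n/(16w)$.
>
> *Construction.* There are levels $0,\dots,L$. Each holds one copy of the nodes of a complete binary tree with $w$ leaves. The top node of level 1 is the start state. There is one goal state, and the remaining $\ell\ge n/2$ states form the corridor. The goal and all states of level 0 have one action each, which leads to the beginning of the corridor. Every level $i\ge1$ has the following actions:
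>
> - one action from each inner node to each of its children in level $i$;
> - one *fall* from each node other than the top to the copy of its parent in level $i-1$;
> - $b$ further falls, called *probes*, from each leaf $j$ to the leaves $j+1,\dots,j+b$ (modulo $w$) in level $i-1$.
>
> Independently for each level $i\ge 1$, choose one of its $wb$ probes uniformly and call it the *door*. Redirect it to the top of level $i+1$, or to the goal if $i=L$. The *spine* consists of the tree paths from the top of each such level to the source of its door. Finally, redirect every fall other than a door that enters a spine state to the copy of that state in level 0.
>
> Every state can reach the corridor by falls, and the spine leads from the start state to the goal. There are at most $Lw(b+4)+n\le n^2$ actions, and the multiplicity is at most $\lceil b/w\rceil$.
>
> *Deficiency and multiplicity.* Before the redirections, only level $L$ and the goal have a surplus, and it totals at most $w(b+2)\le k/2$. Each redirection raises the deficiency by at most one. Each level has one door, and at most $b+2h$ falls enter its part of the spine. It therefore suffices to show that $L(b+2h+1)\le k/2$ and $b\le\mu w$. There are two cases.
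>
> - Suppose that $w>k/(8b)$. Then $L<nb/k$, and the definition of $b$ gives
> $$L(b+2h+1)\le \frac{nb^2+2nb\log n}{k}\le \frac{k}{1024}+\frac{k}{16}.$$
> Also, $\mu w>\mu k/(8b)\ge b$.
> - Suppose that $w\le k/(8b)$. Since $w$ is maximal, $w>n/32\ge b$ and $L\le3$. Thus $L(b+2h+1)\le4wb\le k/2$.
>
> *Cost.* Fix a level $i\ge1$ and the doors of all other levels. The agent cannot get above level $i$ before it executes the door of that level. Until then, it learns nothing about this door except that the probes it has tried are not the door. On average, it therefore tries at least $(wb-1)/2$ other probes of level $i$ first.
>
> Each of these failures takes the agent to a state in a lower level that is off the spine. From there, it can reach the spine or a higher level only through the corridor. The failures counted for different levels occur in disjoint periods of time. The expected cost is thus at least
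>
> $$L\,\ell\,\frac{wb-1}{2}\ \ge\ \frac{n}{16w}\cdot\frac n2\cdot\frac{wb}{4}\ =\ \frac{n^2b}{128}. \qquad ■$$

## 6 Summary of the Results

**Theorem 5** *For all $k\ge0$ and $\mu\ge1$, the smallest worst-case cost of a deterministic agent over $\mathcal S(n,k,\mu)$ is*

$$\Theta\big(n^2+\min\{\,kn^{3/2},\ n^2\sqrt{\mu k},\ n^3\,\}\big).$$

*The same holds for the expected cost of randomized agents, except possibly if $\sqrt n<k<\sqrt n\log n$. In that range, they can save at most a factor of $O(\sqrt{\log n})$.*

> **Proof:** Theorems 1 and 2 give the upper bound, since $e\le n^2$. Theorem 4 gives the lower bound for $k\le\sqrt n$. It also does so for $k\ge\sqrt n\log n$, where the last term of $B$ is at least as large as the first.
>
> In the remaining range, write $k=x\sqrt n$. The upper bound is $O(xn^2)$, and Theorem 4 gives $\Omega(n^2\max\{1,\ x^2/\log n\})$. Their ratio is $O(\sqrt{\log n})$, and it is constant for $x<24$. For $x\ge24$, Theorem 3 closes the gap for deterministic agents. ■

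The following table shows the orders of growth in the two extreme cases of the multiplicity.

| Deficiency | Earlier upper bound | Unrestricted multiplicity (tight) | No parallel actions (tight) |
|---|---|---|---|
| $1\le k\le\sqrt n$ | $kn^2$ | $n^2$ | $n^2$ |
| $\sqrt n\le k\le n$ | $kn^2$ | $kn^{3/2}$ | $kn^{3/2}$ |
| $n\le k\le n^{3/2}$ | $n^3$ | $kn^{3/2}$ | $n^2\sqrt k$ |
| $n^{3/2}\le k\le n^2$ | $n^3$ | $n^3$ | $n^2\sqrt k$ |

The table also shows how far min-LRTA\* is from the inherent complexity. Its worst case is $\Theta(n^3)$ already for $k=0$ [Koenig and Simmons, 1996]. Without parallel actions, it is therefore asymptotically optimal only if $k=\Omega(n^2)$. For all deficiencies of smaller order, last-exit search fits the same skeleton and has an asymptotically better worst case. Last-exit search is optimal up to a constant factor among all agents whenever $k\ge\min\{\mu n,\ n^{3/2}\}$, so maps and planning do not improve the order of the worst case there.

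The results have two limitations. First, token search is not a real-time search algorithm, because it stores the map and plans on it. Second, Theorem 5 is tight in terms of $n$, $k$, and $\mu$, but not for every prescribed number of actions. In sparse state spaces of small deficiency, the earlier bounds of the form $f(k)\,e$ can be smaller than ours.

## 7 Conclusion

This report determined, up to constant factors, how the worst-case cost of deterministic uninformed search grows from $n^2$ to $n^3$ as a state space with at most $n^2$ actions moves away from being Eulerian. The quadratic bound survives a deficiency of order $\sqrt n$. The state spaces of Section 5 are easy to generate, and they provide testbeds whose difficulty for every uninformed agent can be set anywhere between the two extremes.

Two questions remain open. One is whether a real-time search algorithm with logarithmic values can match token search when $k<\min\{\mu n,\ n^{3/2}\}$. The other is whether randomization helps when $\sqrt n<k<\sqrt n\log n$.

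## A The Complexity of Token Search

A *round* is an iteration of token search that does not reach a goal state. Line 3 always finds a state, by Lemma 1(c). Unprimed symbols refer to the beginning of a round and primed symbols to its end. Line 4 executes only tried actions, so it changes neither the map nor $\delta$ nor $\Psi$.

For a visited state $x$, let $R(x)$ be the set of states that can be reached from $x$ in the map, and define

$$M(x)=\max_{v\in \mathit{Open}(x)}\big[\Psi(v)-\delta(x,v)\big].$$

The set $\mathit{Open}(x)$ is not empty, by Lemma 1. We pay for travel with decreases of $M$. This accounting follows the analysis of the work function algorithm for metrical task systems, which goes back to [Borodin *et al.*, 1992]. In our setting, the distances are directed and change over time.

**Lemma 4** *There are never more than $k$ tokens. No token leaves an open state. Every round either closes its first state $u$ or adds a token to it.*

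> **Proof:** The last two claims hold because $t$ is closed. Let $c(s)$ be the number of tokens created by rounds with $t=s$. By induction over the rounds,
>
> $$\#\{\text{tokens on }s\}-c(s)=\#\{\text{tried actions leaving }s\}-\#\{\text{tried actions entering }s\}.$$
>
> Whenever $c(s)$ has just increased, $s$ is closed and has no token. Hence $c(s)\le in(s)-out(s)$ at that time. Summing over the states with $c(s)>0$ proves the first claim. ■

We call a round *regular* if both of the following conditions hold:

(i) It visits no new state, closes no state, merges no components, and creates no token.

(ii) At its beginning, more than $k/\sqrt\nu$ tokens lie on $u$.

**Lemma 5** *At most $kn$ rounds are regular, and at most $4n+3k\sqrt n$ rounds are not.*

> **Proof:** A regular round adds a token to an open state. By Lemma 4, this happens at most $k$ times per state.
>
> At most $3n+k$ rounds violate (i). If $u$ is the $i$th state visited, then $\nu\ge i$. By Lemma 4, at most $k/\sqrt i+1$ rounds that begin in $u$ violate (ii). The sum over $i$ is at most $2k\sqrt n+n$. ■

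**Lemma 6** *Follow a token $j$ from its creation to the end of the last round. The decreases of $M(x_j)$ over these rounds add up to at most $7kn$.*

The bound does not depend on the number of actions. This is the purpose of the zero weights.

> **Proof:** The term of token $j$ cancels in the definition of $M(x_j)$, so
>
> $$M(x_j)=\max_{v\in \mathit{Open}(x_j)}\ \sum_{i\ne j}\delta(x_i,v)\ \in\ [0,kn].$$
>
> It therefore suffices to show that the increases add up to at most $6kn$.
>
> Consider one round. Let $g$ be the number of states that it closes plus the number of new states that it visits. For previously visited states $x$ and $v$,
>
> $$\delta'(x,v)\le\delta(x,v)+g, \tag{1}$$
>
> because both $\nu$ and the weight of a simple path grow by at most $g$. Every action executed in line 1 leaves a state that was not closed before the round. A simple path from $u$ to $t$ that uses only these actions thus has weight at most $g$ after the round. Hence every token $i$ that existed before the round satisfies
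>
> $$\delta'(x_i',x_i)\le g. \tag{2}$$
>
> We have $R(x_j)\subseteq R'(x_j')$. We also have $x'_j\in R(x_j)$, because $u$ can be reached from every visited state. Let $\rho=|R'(x'_j)\setminus R(x_j)|$, and let $v\in \mathit{Open}'(x_j')$ attain $M'(x'_j)$.
>
> We claim that some $w\in \mathit{Open}(x_j)$ satisfies $\delta'(w,v)\le\rho$. If $v\in R(x_j)$, take $w=v$. Otherwise, take a simple path from $x'_j$ to $v$ in the new map, and let $w$ be its last state in $R(x_j)$. The next action on the path was untried before the round, so $w$ was open. At most $\rho$ states follow $w$ on the path, which proves the claim.
>
> By (1) and (2), every token $i$ that existed before the round satisfies
>
> $$\delta'(x'_i,v)\le\delta'(x'_i,x_i)+\delta'(x_i,w)+\delta'(w,v)\le\delta(x_i,w)+2g+\rho .$$
>
> Thus $M'(x'_j)$ exceeds $M(x_j)$ by at most $k(2g+\rho)$, plus $n$ if the round creates a token. Over all rounds, the values of $g$ add up to at most $2n$, the values of $\rho$ add up to at most $n$, and at most $k$ tokens are created. The increases therefore add up to at most $5kn+kn$. ■

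At the beginning of a round, define

$$P=\max_{v\in \mathit{Open}(u)}\Psi(v)\qquad\text{and}\qquad\phi=P-\Psi(u)\ge0 .$$

Let $P'$ and $\phi'$ be the same quantities at the end of the round, with $u'$ in place of $u$. Finally, let $\Delta=M(u)-M'(u)$.

**Lemma 7** *A regular round uses line 3(b) and satisfies $\phi\le n$, $\Delta\ge0$, and*

$$\delta'(t,u')\le2\Delta+\phi-\phi'.$$

> **Proof:** By (ii), the round is not the first one. Let the preceding round have begun in $\bar u$ and got stuck in $\bar t$. Both $\bar t$ and $u$ lie in the last component, so $\mathit{Open}(\bar t)=\mathit{Open}(u)$. Line 3(a) would have chosen a state with at most $k/\sqrt\nu$ tokens. Hence $u$ was chosen by line 3(b), and $|\mathit{Open}(u)|\le\sqrt\nu$. For all $v\in \mathit{Open}(u)$, this choice and the triangle inequality give
>
> $$\Psi(v)-\delta(u,v)\le\Psi(v)-\delta(\bar u,v)+\delta(\bar u,u)\le\Psi(u).$$
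>
> Therefore $M(u)=\Psi(u)$, and consequently $\phi\le n$.
>
> By (i), $\nu'=\nu$ and $\mathit{Open}'(t)=\mathit{Open}'(u')=\mathit{Open}'(u)=\mathit{Open}(u)$. The round thus uses line 3(b). Writing $D=\delta'(u,u')$, we obtain
>
> $$M'(u)=\Psi'(u')-D. \tag{3}$$
>
> The state $u$ stays open, so $t\ne u$, and the round moves a token from $t$ to $u$. Inequalities (1) and (2) hold with $g=0$. They give $\delta'\le\delta$ and $\delta'(u,v)\le\delta(t,v)$ for all $v$. It follows that $\Psi'\le\Psi$ and $P'\le P$.
>
> By (ii), another token lies on $u$ throughout the round. Counting the change of distance for these two tokens gives
>
> $$\Psi'(u')\le\Psi(u')-\delta(u,u')-\delta(t,u')+2D\le M(u)-\delta(t,u')+2D .$$
>
> Together with (3), this yields
>
> $$\delta'(t,u')\le\delta(t,u')\le\Delta+D. \tag{4}$$
>
> Since $D\le\delta(t,u')$, we also get $\Delta\ge0$. Finally, (3) and $M(u)=\Psi(u)$ give
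>
> $$D+\phi'=P'-M'(u)\le P-M'(u)=\phi+\Delta .$$
>
> Substituting this bound on $D$ into (4) proves the lemma. ■

We can now prove Theorem 2.

> **Proof of Theorem 2:** Every iteration tries a new action, so the algorithm terminates, and line 1 executes at most $e$ actions in total. Let $I\le4n+3k\sqrt n$ be the number of rounds that are not regular. In these rounds, line 4 executes at most $nI$ actions. If $k=0$, there are no regular rounds and we are done. Assume that $k\ge1$.
>
> In a regular round, more than $k/\sqrt n$ tokens stay on $u$, and $M(x_j)$ decreases by $\Delta$ for each of them. By Lemmas 4 and 6,
>
> $$\frac{k}{\sqrt n}\sum_{\text{regular rounds}}\Delta\ \le\ 7k^2n,\qquad\text{so}\qquad\sum_{\text{regular rounds}}\Delta\ \le\ 7kn^{3/2}.$$
>
> The path in line 4 of a regular round is simple and contains at most $\sqrt n$ open states. Its length is therefore at most $\delta'(t,u')+\sqrt n$.
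>
> Now apply Lemma 7. Over a maximal run of consecutive regular rounds, the terms $\phi-\phi'$ telescope to at most $n$. Every such run is preceded by a round that is not regular, so there are at most $I$ runs. By Lemma 5, line 4 thus executes at most
>
> $$14kn^{3/2}+nI+kn\cdot\sqrt n$$
>
> actions in the regular rounds. The total cost is at most
>
> $$e+2nI+15kn^{3/2}\ \le\ e+8n^2+21kn^{3/2}. \qquad ■$$
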